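# The Sample Complexity of Learning Per-Coordinate Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

With tuned per-coordinate step sizes, a smooth strongly convex problem is solved to accuracy $\epsilon$ with about $\sigma^2/\epsilon$ stochastic gradients, whatever its condition number $\kappa$. We determine the cost of learning these step sizes during the run. For small $\epsilon$ and in high dimension, the minimax sample complexity is, up to logarithmic factors,
$$\kappa^{c}\,\frac{\sigma^2}{\epsilon},\qquad c=\frac{\sqrt5-1}{2}=0.618\ldots$$
The upper bound comes from $O(\log\log\kappa)$ nested copies of AdaGrad, each of which supplies the step-size scales of the copy above it. The lower bound holds for all randomized algorithms.

## 1 Introduction

Most optimizers used in machine learning take steps of the form
$$x_{t+1}=x_t-\eta_t\odot m_t,$$
where $m_t$ is formed from stochastic gradients and $\eta_t\in\mathbb R^d$ holds one step size per coordinate. Since $d$ step sizes cannot be tuned by hand, they are learned from the gradients that also train the model. We ask how many samples this costs.

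We take the standard problem and hide the units of its coordinates. Let $F$ be $1$-strongly convex and $\kappa$-smooth, with an unbiased gradient oracle of variance $\sigma^2$. The algorithm sees the problem in rescaled form,
$$f(x)=F(D^{1/2}x),$$
where $D$ is an unknown diagonal matrix with $\chi^{-1}I\preceq D\preceq I$. Both $d$ and $\chi$ may be very large, so they should enter a bound only through logarithms.

If $D$ is known, $O(\sigma^2/\epsilon+\sqrt\kappa\log(1/\epsilon))$ samples suffice (Ghadimi and Lan, 2013), and the first term is necessary (Nemirovski and Yudin, 1983). If $D$ is unknown, a natural remedy is to estimate the diagonal of the Hessian. This locates each entry of $D$ within a factor $O(\kappa)$ and multiplies the leading term by that factor. Table 1 shows that neither exponent, $0$ or $1$, is the right one.

| Setting | Leading term |
|---|---|
| $D$ known, upper and lower bound | $\sigma^2/\epsilon$ |
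| $D$ unknown, one step size for all coordinates | $\chi\,\sigma^2/\epsilon$ |
| $D$ unknown, scaling by the Hessian diagonal | $\kappa\,\sigma^2/\epsilon$ |
| $D$ unknown, upper bound (Theorem 3.4) | $\kappa^{0.618\ldots}\sigma^2/\epsilon$ |
| $D$ unknown, lower bound (Theorem 4.2) | $\kappa^{0.618\ldots}\sigma^2/\epsilon$ |

*Table 1: Sample complexity, up to logarithmic factors.*

The paper makes two contributions.

- We give an algorithm that needs $\tilde O(\kappa^c\sigma^2/\epsilon+\kappa^2)$ samples. It evaluates one gradient per sample and uses $\tilde O(d)$ memory and time per sample.
- We prove that every algorithm needs $\tilde\Omega(\kappa^c\sigma^2/\epsilon)$ samples. The two bounds match up to logarithms once $\sigma^2/\epsilon\ge\kappa^{2-c}$.

Section 2 discusses earlier work. Section 3 describes and analyzes the algorithm, and Section 4 gives the lower bound. The appendix contains the proofs.

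## 2 Related Work

### 2.1 Learning a Preconditioner

With exact gradients, Kunstner et al. (2023) match gradient descent under the best diagonal preconditioner up to a factor $\sqrt{2d}$. Gao et al. (2025) choose preconditioners by online learning, and Zhang et al. (2026) adapt that framework to stochastic gradients. For quadratics, Jambulapati et al. (2023) compute near-optimal diagonal scalings and show that scaling by the diagonal can square the optimal condition number. We know of no earlier characterization of the sample complexity in our model.

Our first stage estimates the slopes of a diagonal affine model of the gradient. Wang and Klabjan (2025) fit such a model to stochastic gradients by least squares. We estimate it with the random probes of Bekas et al. (2007). Our second stage builds on diagonal AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010), querying at averaged iterates (Cutkosky, 2019), the nested loops of gradient sliding (Lan, 2016), error feedback (Seide et al., 2014), and scaling steps by the distance traveled (Ivgi et al., 2023).

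### 2.2 The Price of Adaptivity

Averaged SGD is asymptotically efficient on a fixed regular problem (Polyak and Juditsky, 1992), but this guarantee is not uniform over problems. Coordinate-wise parameter-free methods adapt to unknown scales when bounds on the gradients are given in advance (Cutkosky and Orabona, 2018). Without such bounds, full adaptivity is impossible in online learning (Cutkosky and Boahen, 2017).

The closest lower bound is due to Carmon and Hinder (2024). They show that an unknown distance to the optimum has a polynomial price in nonsmooth convex problems with second-moment noise. In our setting all scalar parameters are known and the function is smooth and strongly convex. We borrow the hiding of gradient components behind rare events from Arjevani et al. (2023), and the random embedding of a chain from Woodworth and Srebro (2016).

## 3 Nested AdaGrad

We write $\|x\|_D^2=x^\top Dx$, $\|\cdot\|_*=\|\cdot\|_{D^{-1}}$ and $\bar f=f-\min f$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $C$ is a sufficiently large absolute constant that may change between occurrences. Note that $c^2=1-c$.

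### 3.1 The Algorithm

The first stage reduces the uncertainty about $D$ from $\chi$ to $4\kappa$. Let $g(x)$ denote the answer to a fresh oracle call at $x$.

**Algorithm 1 (Coarse scaling).** Start with $P=I$ and repeat $\lceil\log_2\chi\rceil$ times:

1. For $\xi\sim N(0,I)$, one sample of the slope in coordinate $i$ is
$$Y_i=\xi_i\,\frac{g_i(\sigma P^{-1/2}\xi)-g_i(-\sigma P^{-1/2}\xi)}{2\sigma\sqrt{P_i}}.$$
2. Take the coordinate-wise median of $\lceil C\log(2d\chi)\rceil$ independent means of $\lceil C\kappa^2\rceil$ samples each.
3. Halve $P_i$ if the median in coordinate $i$ is at most $3/8$.

The second stage has levels $0,\dots,J$. Their sizes are set by a parameter $k\ge16$. For $j\ge-1$ let $\lambda_j=k^{c^{2j}/2}$, and let $J$ be the first index with $\lambda_J<4$. Define
$$M_j=k^{\frac{1-c}2}\lambda_j^{-(1-c)},\qquad K_j=\Big[k^{\frac{1+c}2}\lambda_j^{-c}\Big]_2,\qquad \ell_j=\frac{K_j}{K_{j-1}},$$
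where $[\cdot]_2$ rounds up to a power of two. Then $M_0=K_{-1}=1$, and Lemma A.1 gives, for $0\le j<J$,
$$M_jK_j\ell_j\asymp k,\qquad \frac{K_jM_{j+1}}{M_j^2}\asymp k^c,\qquad \frac{k}{M_J^2}\asymp k^c.\tag{1}$$

The design rests on one property of AdaGrad. After $n$ steps in a box with radii $r\in\mathbb R^d$, its error due to noise is $O(\|r\|_D\,\sigma/\sqrt n)$ for the true $D$, without knowledge of $D$. We cannot compute $\|r\|_D$, but by strong convexity a point with a small function value has a small $D$-norm. Level $j$ therefore takes its radii from the output of level $j+1$, whose gap is allowed to be $M_{j+1}$ times the initial gap.

When the box stops level $j$ from following the gradient, the unused part is stored in a *balance* $e_j\in\mathbb R^d$. Level $j+1$ must then stay beyond a *threshold* $z_j\in\mathbb R^d_{\ge0}$ until its own gradients cancel the balance. If they do not cancel it, the radius grows.

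In (1), the first relation makes a run of $\ell_j$ accelerated steps accurate enough. The other two are the sample costs of level $j$ and of the last level, in units of $\sigma^2/\epsilon$. Making all these costs equal is what determines $c$.

**Algorithm 2 (One epoch).** The inputs are $k,N,\Lambda,\rho$. Move the origin to the current iterate. Set $y^\circ=0$ and $e_j=z_j=0$ for $-1\le j<J$, and return $\mathrm{Run}(0)$. These variables persist between runs. We use three conventions.

- A query at $q$ from level $j$ yields $\gamma=g(q)/(M_jN)$.
- All other operations are coordinate-wise, with $0/0=0$. Whenever an entry of $e_j$ becomes zero, the same entry of $z_j$ is set to zero.
- $\mathrm{Run}(j)$ is written for a coordinate with $e_{j-1}\ge0$. If $e_{j-1}<0$, apply it with that axis reversed.

$\mathrm{Run}(j)$ for $j<J$. Put $x_0=0$, $\alpha=1/\ell_j$ and $n=N/K_j$. For $t=1,\dots,\ell_j$, perform the following *window*.

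1. Set $w\gets\mathrm{Run}(j+1)$ and $r\gets\max\{\rho,\ z_{j-1},\ 2(\Lambda+1)|w|\}$.
2. Set $\tilde y\gets0$ and $G_0\gets0$. For $s=1,\dots,n$:
   - let $y_s$ be the projection of $\tilde y$ onto $[z_{j-1},r]$ if $\max_{0\le s'<s}G_{s'}<e_{j-1}$, and onto $[-r,r]$ otherwise;
   - query $q_s=(1-\alpha)x_{t-1}+\alpha y_s$ to obtain $\gamma_s$;
   - set $G_s\gets G_{s-1}+\gamma_s$, $H_s\gets(\sum_{s'\le s}\gamma_{s'}^2)^{1/2}$ and $\tilde y\gets y_s-r\gamma_s/H_s$.
3. Set $x_t\gets\frac1n\sum_sq_s$.
4. If $\max_{0\le s\le n}G_s\ge e_{j-1}$, which we call a *release*, set $p\gets e_{j-1}$. Otherwise set $p\gets(G_n)_+$. Then set $e_{j-1}\gets e_{j-1}-p$ and $o\gets p-G_n$.
5. Set $z_j\gets\dfrac{|e_j|z_j+|o|r}{|e_j|+|o|}$ and then $e_j\gets e_j+o$.

Return half the mean of all points $y_s$ in these $\ell_j$ windows.

$\mathrm{Run}(J)$. Repeat $N/K_{J-1}$ times:

1. Set $p\gets\min\{e_{J-1},(z_{J-1}-y^\circ)_+/k\}$, $y\gets y^\circ+kp$ and $e_{J-1}\gets e_{J-1}-p$.
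2. Query $y$ to obtain $\gamma$, and set $y^\circ\gets y-k\gamma$.

Return half the mean of these points $y$.

Level $j$ is run $K_{j-1}$ times, and every level makes $N$ queries in total.

### 3.2 Analyses

Let $B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

**Assumption 3.1.** The function $f:\mathbb R^d\to\mathbb R$ is differentiable and $\bar f(0)\le\Delta$. For some diagonal $D$ with $\chi^{-1}I\preceq D\preceq I$, the following hold.

1. For all $x,y$, we have $\frac12\|x-y\|_D^2\le B(x,y)\le\frac\kappa2\|x-y\|_D^2$.
2. Each oracle call uses independent randomness, $\mathbb Eg(x)=\nabla f(x)$, and $\mathbb E\|g(x)-\nabla f(x)\|_*^2\le\sigma^2$.

The algorithm knows $\kappa,\chi,\Delta$ and $\sigma>0$, but not $D$. We will use the standard consequence
$$\|\nabla f(x)-\nabla f(y)\|_*^2\le2\kappa B(x,y).\tag{2}$$

**Proposition 3.2.** With probability at least $0.99$, Algorithm 1 returns $P$ with $D\preceq P\preceq4\kappa D$.

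In the variables $P^{1/2}x$ we may therefore assume $I/(4\kappa)\preceq D\preceq I$. Each epoch then contracts the gap.

**Proposition 3.3.** Suppose $I/(4\kappa)\preceq D\preceq I$. Let $\Lambda\ge\max\{C,\log\kappa\}$, $k=\Lambda^8\kappa$, $\rho=\sqrt{\epsilon/d}$ and
$$N=\big[\Lambda^8k^c(\sigma^2/\epsilon+\kappa M_J)\big]_2 .$$
If the gap $\delta$ at the starting point satisfies $\sqrt{8\kappa\delta}\le2^{\Lambda/4-1}\rho$, then the output $w$ of Algorithm 2 satisfies $\mathbb E\bar f(w)\le0.6\,\delta+\epsilon/300$.

The proof adds up the regrets of all levels. Transfers between levels cancel, so only the final balances remain. We bound each of them by the change of the gradient between consecutive windows.

**Theorem 3.4.** Under Assumption 3.1, let $0<\epsilon\le\Delta$. Algorithm 1, followed by $O(\log(2\Delta/\epsilon))$ epochs of Algorithm 2, finds $x$ with $\bar f(x)\le\epsilon$ with probability at least $0.9$. The number of oracle calls is at most
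$$\Big(\kappa^c\,\frac{\sigma^2}{\epsilon}+\kappa^2\Big)\operatorname{polylog}\Big(\frac{2d\kappa\chi\Delta}{\epsilon}\Big).$$

## 4 A Matching Lower Bound

### 4.1 The Hard Instance

Fix a large $k$ and take $J,M_j,K_j,\ell_j$ from Section 3.1, but now set $\ell_J=1$. Form an ordered tree with its root at level $-1$. For $0\le j<J$, each node at level $j-1$ has $\ell_j$ children.

Every non-root node $v$ carries two real variables $a_v,b_v$, called *terminals*. If $v$ has children $v_1,\dots,v_\ell$, its *path* is
$$a_v,\ a_{v_1},\ b_{v_1},\ \dots,\ a_{v_\ell},\ b_{v_\ell},\ b_v.$$
The path of a leaf is $a_v,b_v$. In the path of the root, $a_v$ is the constant $1$ and $b_v$ is omitted. An edge of the form $(a_v,b_v)$ is a *rung*, and every other edge is a *link*.

Define the even convex function $\phi_j$ by
$$\phi_j(0)=\phi_j'(0)=0,\qquad\phi_j''(s)=\frac1{(|s|+1/\ell_j)(1+|s|)}.$$
For $v$ at level $j-1$, let $E_v$ be the sum of $\phi_j$ over the differences of consecutive entries in its path, and let $m_v=M_j$. Fix a convex $C^2$ function $\Theta$ that vanishes on $(-\infty,2]$ and has slope $1$ on $[3,\infty)$. With $\varrho_v=\sqrt{a_v^2+b_v^2}$, define
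$$\Gamma_v=E_v+\Theta\Big(E_v+\sqrt{1+\varrho_v^2}\Big)+\int_0^{\varrho_v}\Theta(s)\,ds,$$
$$\Gamma=E_{\rm root}+\sum_vm_v\Gamma_v,\qquad\psi=\Gamma-\frac12\sum_vm_v\varrho_v^2 .$$
All sums over $v$ exclude the root.

Give each non-root node a block $x_v\in\mathbb R^{2n}$. Let $\mathbf a_v$ have independent uniform entries $\pm1/\sqrt{2n}$ on this block. Split the block into $n$ pairs, and obtain $\mathbf b_v$ from $\mathbf a_v$ by flipping one uniformly chosen sign in each pair. All choices are independent, and the resulting vectors are orthonormal. Call the flipped coordinates *stiff*, and let $S$ be the coordinate projection onto them. The vector $\zeta(x)$ of terminals is given by
$$a_v=\langle\mathbf a_v,x\rangle/\sqrt{m_v},\qquad b_v=\langle\mathbf b_v,x\rangle/\sqrt{m_v}.$$

For $v$ at level $j$, put $\mu_v=1/(200JK_jm_v)$, and let $\mu$ be the diagonal matrix equal to $\mu_v$ on block $v$. Let $h(x)=h_0(\|x\|/R)$, where $h_0$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The instance is
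$$f(x)=\tfrac12x^\top(I+\mu)x+h(x)\,\psi(\zeta(x)),\qquad D=\frac{\mu+S}{500}.\tag{3}$$

### 4.2 Analyses

List the terminals $\zeta_1,\dots,\zeta_m$ in depth-first order, writing $a_v$ on entering $v$ and $b_v$ on leaving it.

**Proposition 4.1.** Let $R=k^C$. For every choice of the vectors $\mathbf a_v,\mathbf b_v$:

1. $D\preceq\nabla^2f\preceq Ck\log^3k\cdot D$ and $I/(Ck\log k)\preceq D\preceq I$.
2. $\bar f(0)\le C\log k$, and $\bar f(x)>1/100$ whenever $\zeta_m(x)\le1/2$ or $\|x\|\ge R$.

An algorithm must therefore reach the last terminal. If it knew $D$, it could compute $\mathbf b_v$ from $\mathbf a_v$. Without $D$, it must either traverse the subtree of $v$ or observe the gradient of the rung of $v$. That gradient is bounded and lies in the stiff coordinates, where the oracle may use the most noise. Relation (1) makes the rungs of all levels equally expensive per leaf skipped.

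**Theorem 4.2.** Let $\kappa\ge C$, $\chi\ge\kappa$, $\sigma^2\ge\epsilon$, $\Delta\ge C\epsilon\log\kappa$ and $d\ge\kappa^C\log(2\sigma^2/\epsilon)$. For every randomized algorithm that makes at most
$$\frac{\kappa^c}{C\log^6\kappa}\cdot\frac{\sigma^2}{\epsilon}$$
oracle calls, there is an instance satisfying Assumption 3.1 on which its output $x$ has $\bar f(x)>\epsilon$ with probability at least $0.9$.

## 5 Conclusion

Under bounded variance, learning per-coordinate step sizes multiplies the leading term of the sample complexity by $\kappa^{(\sqrt5-1)/2}$, up to logarithms. We do not claim that the additive term $\kappa^2$ is optimal. The lower bound uses rare large gradients and a dimension polynomial in $\kappa$, so the price may be smaller under light-tailed noise or in low dimension.

## A Proofs

### A.1 Technical Lemmas

**Lemma A.1.** Relation (1) holds. Moreover, $J\lesssim\log\log k$, the $M_j$ increase, $M_1=k^{c^3/2}$, and $M_{J-1}\asymp M_J\asymp k^{(1-c)/2}$. For $0\le j<J$, the number $\ell_j\ge2$ is an integer and $K_jM_{j+1}\le2k$.

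*Proof.* Let $\tilde K_j$ be $K_j$ before rounding. From $1/c=1+c$ and $\lambda_{j+1}=\lambda_j^{c^2}$ we get $\tilde K_{-1}=1$ and $\tilde K_j/\tilde K_{j-1}=\lambda_j$. So $\ell_j$ is a power of two within a factor $2$ of $\lambda_j\ge4$. Direct substitution gives $M_j\tilde K_j\lambda_j=k$ and
$$\tilde K_jM_{j+1}/M_j^2=k^c\lambda_j^{2-3c-c^2+c^3}=k^c,$$
since $c^2=1-c$ and $c^3=2c-1$. The remaining claims follow from the definitions and $1\le\lambda_J\le\lambda_{J-1}<4^{1/c^2}$. ∎

**Lemma A.2.** Fix a coordinate and a window. If $1\le s_1\le s_2\le n$ and $v$ lies in the interval used at step $s_1$, then $\sum_{s=s_1}^{s_2}\gamma_s(y_s-v)\le3rH_n$.

*Proof.* Let $y_{n+1}$ be the projection of the last $\tilde y$ onto $[-r,r]$. The intervals only grow with $s$, so for $s\ge s_1$,
$$\gamma_s(y_s-v)\le\frac{H_s}{2r}\big[(y_s-v)^2-(y_{s+1}-v)^2\big]+\frac{r\gamma_s^2}{2H_s}.$$
Summation by parts bounds the sum of the first terms by $2rH_n$. The second terms sum to at most $rH_n$. ∎

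**Lemma A.3.** Let $\omega_1,\dots,\omega_L\ge0$ have sum $\Omega>0$, and put $\omega_{L+1}=0$. If $\sum_t\min\{1,\Lambda\omega_t/\Omega\}\le\Lambda/4$, then $\Omega\le\Lambda^2\max_t(\omega_t-\omega_{t+1})$.

*Proof.* Call a term large if it is at least $\Omega/\Lambda$. There are at most $\Lambda/4$ large terms, and the other terms sum to at most $\Omega/4$. Hence some term is at least $3\Omega/\Lambda$. Within $\Lambda/4$ further steps the sequence falls below $\Omega/\Lambda$. One of these steps decreases it by at least $8\Omega/\Lambda^2$. ∎

### A.2 Proof of Proposition 3.2

Suppose $P\succeq D$ at the start of a round, and let $q=D_i/P_i\le1$. Let $U(\xi)$ be the fraction in the definition of $Y_i$, with $g$ replaced by $\nabla f$. The function $U$ is odd and $\kappa$-Lipschitz, and its difference quotients in $\xi_i$ lie in $[q,\kappa q]$. Hence
$$U(\xi)=U(\xi^0)+\beta\xi_i,\qquad \beta=\beta(\xi)\in[q,\kappa q],$$
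where $\xi^0$ is $\xi$ with entry $i$ set to zero.

Since $U(\xi^0)$ is independent of $\xi_i$, we have $\mathbb EY_i\in[q,\kappa q]$. Oddness and the Gaussian Poincaré inequality give $\mathbb EU(\xi^0)^2\le\kappa^2$. The oracle noise in coordinate $i$ has variance at most $\sigma^2D_i$. Therefore $\mathbb EY_i^2\le2\kappa^2+6\kappa^2+1\le9\kappa^2$.

By the Chebyshev and Hoeffding inequalities, the median is within $1/8$ of $\mathbb EY_i$, except with probability $0.01/(d\chi)$. Suppose it is. If $P_i$ is halved, then $q\le1/2$, so $P_i\ge D_i$ is preserved. If it is not halved, then $\kappa q\ge1/4$, so $P_i\le4\kappa D_i$ from then on. An entry halved in every round ends with $P_i\le1/\chi\le D_i$. A union bound over coordinates and rounds completes the proof. ∎

### A.3 Proof of Proposition 3.3

Let $u$ be the minimizer of $f$. Then $\|u\|_D^2\le2\delta$ and $\|u\|^2\le8\kappa\delta$. Define
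$$\mathcal R=\sum\langle\gamma,y-u\rangle,$$
summed over all queries of all levels. All iterates have finite second moments. This follows by induction, because $\nabla f$ is Lipschitz and radii and thresholds grow at most linearly with earlier iterates.

**Step 1: a lower bound on $\mathbb E\mathcal R$.** Consider a run at level $j<J$. Since $\alpha(y_s-u)=(1-\alpha)(q_s-x_{t-1})+\alpha(q_s-u)$, convexity gives
$$\alpha\langle\nabla f(q_s),y_s-u\rangle\ge\bar f(q_s)-(1-\alpha)\bar f(x_{t-1})+(1-\alpha)B(x_{t-1},q_s).$$
The mean of $\bar f(q_s)$ over a window equals $\bar f(x_t)$ plus the mean of $B(q_s,x_t)$. Define
$$\beta_t=\frac1n\sum_s\big[B(x_{t-1},q_s)+B(q_s,x_t)\big],$$
$$V=\bar f(x_{\ell_j})+\alpha\sum_{t=0}^{\ell_j-1}\bar f(x_t)+\frac12\sum_{t=1}^{\ell_j}\beta_t .$$
Summing over $t$ and using $\alpha\le1/2$, the mean of $\langle\nabla f(q_s),y_s-u\rangle$ over the run is at least $V-\delta$.

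Summing the recursion for $x_t$ shows that the mean of the $y_s$ is $x_{\ell_j}+\alpha\sum_{t<\ell_j}x_t$. The output $w$ is half of this, so $\bar f(w)\le V/2$. At level $J$ both conclusions hold when $V$ is defined as $\delta$ plus the mean of $\bar f(y)$.

Let $V_j$ be the average of $\mathbb EV$ over the runs of level $j$. Put
$$W=\sum_{j=0}^JV_j/M_j,\qquad X=W+\delta+\epsilon .$$
Since $k$ is large, $\sum_j1/M_j\le1+J/M_1\le1.01$. Unbiasedness of the oracle now gives
$$\mathbb E\mathcal R\ge W-1.01\,\delta.\tag{4}$$

By (2), the mean of $\|\nabla f\|_*^2$ over the query points of a run is $O(\kappa V)$. The choice of $N$ therefore gives
$$\mathbb E\sum_{\text{level }j}\|\gamma\|_*^2\lesssim\frac{\sigma^2+\kappa M_jW}{M_j^2N}\le\frac{X}{\Lambda^8k^cM_j^2}.\tag{5}$$

**Step 2: a pathwise upper bound on $\mathcal R$.** Let $\Phi_j=\langle e_j,u\rangle-\langle|e_j|,z_j\rangle$, which is initially zero. Fix one coordinate and one window of level $j<J$. Write $e\ge0$ and $z\le r$ for the values of $e_{j-1}$ and $z_{j-1}$ at its start. We claim that
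$$\sum_s\gamma_sy_s\le pz-|o|r+8rH_n .$$

If there is no release, apply Lemma A.2 with $v=z$ when $G_n\ge0$ and with $v=r$ otherwise. If there is a release, let $\tau\ge0$ be the first index with $G_\tau\ge e$, so that $0\le G_\tau-e\le H_n$. Apply the lemma with $v=z$ up to step $\tau$, and with the better of $\pm r$ afterwards. This gives the bound $G_\tau z-|G_n-G_\tau|r+6rH_n$. Replacing $G_\tau$ by $e=p$ costs at most $2rH_n$, which proves the claim.

Since $G_n=p-o$, it follows that
$$\sum_s\gamma_s(y_s-u)\le-p(u-z)+(ou-|o|r)+8rH_n.$$
The first term is the change of $\Phi_{j-1}$ in line 4. The second is at most the change of $\Phi_j$ in line 5, because $|e_j+o|\le|e_j|+|o|$.

At level $J$, if $p>0$ then $y\le z$. Hence $(y-u)^2-(y^\circ-u)^2\le2kp(z-u)$, which is $2k$ times the change of $\Phi_{J-1}$. The gradient step changes the squared distance by $-2k\gamma(y-u)+k^2\gamma^2$. Telescoping and adding all levels, we obtain
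$$\mathcal R\le\sum_{j=0}^{J-1}\Phi_j^{\rm final}+8\sum_{\rm windows}\langle r,H_n\rangle+\frac{\|u\|^2}{2k}+\frac k2\sum_{\text{level }J}\|\gamma\|^2.\tag{6}$$
By (1), (5) and $\|\gamma\|\le\|\gamma\|_*$, the last two terms have expectation $O(X/\Lambda^8)$.

**Step 3: the radii.** Suppose an entry of $e_j$ is nonzero when $\mathrm{Run}(j+1)$ returns. Then every point $y$ of that run satisfied $\operatorname{sign}(e_j)\,y\ge z_j$ in this coordinate, so $|w|\ge z_j/2$. If the entry is zero, then $z_j=0$. In both cases the radius in line 1 satisfies
$$r\ge(\Lambda+1)z_j.\tag{7}$$

In particular, line 5 leaves $z_j\le r$. During a run of level $j$, the threshold $z_{j-1}$ is thus zero or at most the radius of the preceding window of level $j-1$. Also $\|w\|_D^2\le4\bar f(w)+4\delta$.

Let $R_j$ be the average of $\mathbb E\|r\|_D^2$ over the $K_j$ windows of level $j$, and let $R_{-1}=0$. Then
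$$R_j\le R_{j-1}+\epsilon+C\Lambda^2(V_{j+1}+\delta),\qquad\text{so}\qquad R_j\lesssim J\Lambda^2M_{j+1}X.$$
By Cauchy–Schwarz, (5) and (1),
$$\mathbb E\sum_{\text{level }j}\langle r,H_n\rangle\lesssim\Big(\frac{K_jR_jX}{\Lambda^8k^cM_j^2}\Big)^{1/2}\lesssim\frac{\sqrt J\,X}{\Lambda^3}.\tag{8}$$

**Step 4: the final balances.** Number all windows of level $j$ by $t=1,\dots,K_j$. Let $\omega_t=|o|$ in window $t$, and let $\omega_{K_j+1}=0$.

Consider a coordinate $i$ that contributes positively to $\Phi_j^{\rm final}$. Its final balance is nonzero and its final threshold is below $|u_i|$. Let $t_0$ be the last window in which line 5 finds a zero balance, and let $\Omega=\sum_{t\ge t_0}\omega_{t,i}$.

From window $t_0$ on, $|e_j|+|o|\le\Omega$ in line 5, and the threshold is never reset. It is at least $\rho$ after window $t_0$. By (7), each later window multiplies it by at least $1+\Lambda\omega_{t,i}/\Omega$. Hence
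$$\prod_{t>t_0}(1+\Lambda\omega_{t,i}/\Omega)\le|u_i|/\rho\le2^{\Lambda/4-1}.$$
Since $1+s\ge2^{\min\{1,s\}}$ for $s\ge0$, Lemma A.3 applies to $(\omega_{t,i})_{t\ge t_0}$. The contribution of the coordinate is at most $\Omega|u_i|$. By Cauchy–Schwarz,
$$\Phi_j^{\rm final}\le\Lambda^2\|u\|_D\Big(\sum_t\|(\omega_t-\omega_{t+1})_+\|_*^2\Big)^{1/2}.\tag{9}$$

To bound these decrements, number the windows within one run again. Define, coordinate-wise,
$$A_t=\frac{\nabla f(x_{t-1})}{M_jK_j},\qquad F_t=\max_{0\le s\le n}\Big|G_s-\frac snA_t\Big|.$$
The sign of $e_{j-1}$ does not flip during the run, so we take it to be nonnegative. We always have $\omega_t\ge(-G_n)_+\ge(-A_t)_+-F_t$. There are two cases.

- If window $t$ has no release, then $\omega_t=(-G_n)_+\le(-A_t)_++F_t$.
- If it has a release, then $-G_n\le o\le G_\tau-G_n$, so $\omega_t\le|A_t|+2F_t$. The next window of the run starts with $e_{j-1}=0$, so $\omega_{t+1}\ge|A_{t+1}|-F_{t+1}$.

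In both cases
$$\omega_t-\omega_{t+1}\le|A_t-A_{t+1}|+2F_t+F_{t+1}.$$
For the last window of a run, the decrement is at most $\omega_t\le|A_t|+2F_t$.

By (2), $\|\nabla f(x_t)-\nabla f(x_{t-1})\|_*^2\le4\kappa\beta_t$, and hence $\|\nabla f(x_{\ell_j-1})\|_*^2\lesssim\kappa V$. Split $G_s-\frac snA_t$ into gradient differences and noise. Applying (2) to the former and Doob's $L^2$ inequality to each coordinate of the latter gives
$$\mathbb E\|F_t\|_*^2\lesssim\frac{\kappa\,\mathbb E\beta_t}{M_j^2K_j^2}+\frac{n\sigma^2}{M_j^2N^2}.$$
Summing over the $K_j/\ell_j$ runs and using (1),
$$\mathbb E\sum_t\|(\omega_t-\omega_{t+1})_+\|_*^2\lesssim\frac{\kappa V_j}{M_j^2K_j\ell_j}+\frac{\sigma^2}{N}\lesssim\frac X{\Lambda^8}.$$
By (9), $\mathbb E\Phi_j^{\rm final}\lesssim X/\Lambda^2$.

**Step 5: conclusion.** Insert this bound and (8) into (6). Since $J\lesssim\Lambda$, we get $\mathbb E\mathcal R\lesssim X/\Lambda$. For $\Lambda\ge C$ this is at most $X/200$. Combining with (4) gives $W\le1.03\,\delta+\epsilon/199$. The output of $\mathrm{Run}(0)$ has expected gap at most $V_0/2\le W/2$. ∎

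### A.4 Proof of Theorem 3.4

Condition on the event of Proposition 3.2 and change variables. Run $L=\lceil\log_{5/3}(100\Delta/\epsilon)\rceil$ epochs with $\Lambda=C\log(2d\kappa\Delta/\epsilon)$. Proposition 3.3 then applies whenever the gap is at most $\bar\Delta=100L\Delta$.

Let $\delta_t$ be the gap after $t$ epochs, and let $Z_t=\delta_t\mathbf 1\{\delta_0,\dots,\delta_{t-1}\le\bar\Delta\}$. We have $\mathbb EZ_{t+1}\le0.6\,\mathbb EZ_t+\epsilon/300$. Hence $\mathbb EZ_t\le\Delta$ for all $t$, and $\mathbb EZ_L\le\epsilon/50$. By Markov's inequality, some gap exceeds $\bar\Delta$ with probability at most $0.01$, and $Z_L>\epsilon$ with probability at most $0.02$.

Algorithm 1 makes $\tilde O(\kappa^2)$ calls. The epochs make
$$L(J+1)N=\tilde O\big(\kappa^c\sigma^2/\epsilon+\kappa^{(3+c)/2}\big)$$
calls, and $(3+c)/2<2$. ∎

### A.5 Proof of Proposition 4.1

We have $\phi_j''\le\ell_j$ and $|\phi_j'|\le1+\ln(1+\ell_j)$. On $|s|\le1/\ell_j$ we also have $\phi_j''\ge\ell_j/4$. Hence $\phi_j(s)\ge\ell_js^2/8$ on that interval, and $|s|\le1/\ell_j+4\phi_j(s)$ everywhere.

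**Lower curvature.** Each term of $\Gamma$ is convex. We claim that the second derivative of $\Gamma_v$ in any direction $\dot\zeta$ is at least $(\dot a_v-\dot b_v)^2/500$. Let $v$ be at level $j-1$. Its path has at most $3\ell_j$ edges, whose differences we denote by $s_e$. There are three cases.

- If $E_v\le2$, then $\sum_e|s_e|\le11$ and $\sum_e1/\phi_j''(s_e)\le12\cdot14$. Cauchy–Schwarz gives $\sum_e\phi_j''(s_e)\dot s_e^2\ge(\dot a_v-\dot b_v)^2/168$.
- If $\varrho_v\ge6$, the Hessian of the integral term has eigenvalues $\Theta'(\varrho_v)=1$ and $\Theta(\varrho_v)/\varrho_v\ge1/2$.
- Otherwise $\Theta'=1$ in the middle term. Its second derivative is at least that of $\sqrt{1+\varrho_v^2}$, which is at least $37^{-3/2}(\dot a_v^2+\dot b_v^2)$.

This proves the claim. Let $\Pi$ be the projection onto the span of all $\mathbf a_v,\mathbf b_v$, and put
$$Q=I+\nabla^2(\psi\circ\zeta)=I-\Pi+\nabla^2(\Gamma\circ\zeta).$$
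The claim gives
$$Q\succeq\frac1{250}\Big(I-\frac12\sum_v(\mathbf a_v+\mathbf b_v)(\mathbf a_v+\mathbf b_v)^\top\Big)\succeq\frac S{250},$$
where the last step holds because $\mathbf a_v+\mathbf b_v$ vanishes on the stiff coordinates.

**Upper curvature.** For $v$ at level $j-1$, we have $\|\nabla^2E_v\|\le4\ell_j$ and $\|\nabla E_v\|^2\lesssim\ell_j\log^2k$. So the term of $\Gamma$ belonging to $v$ has Hessian norm $O(M_j\ell_j\log^2k)$.

A terminal at level $j$ occurs only in the terms of its own node and of the parent. By Lemma A.1, $M_j\ell_j+M_{j+1}\ell_{j+1}\lesssim k/K_j$ and $K_jM_{j+1}\le2k$. Hence both $I$ and $Q$ are dominated by the diagonal matrix equal to $Ck\log^2k/(K_jM_{j+1})$ on the blocks of level $j$. That matrix is $O(Jk\log^2k)\,\mu$.

**The cutoff.** Since $|\Theta(\varrho)-\varrho|\le3$ for $\varrho\ge0$, the gradient and Hessian of $\psi$ are bounded by $k^{O(1)}$, and so is $\psi(0)$. Therefore
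$$\nabla^2f=\mu+(1-h)I+hQ+\mathcal E,\qquad\|\mathcal E\|\le k^{O(1)}/R\le\tfrac12\min_v\mu_v.$$
Together with $J\lesssim\log k$ and $1/(400Jk)\le\mu_v\le1$, this proves part 1.

**Function values.** For $\|x\|\le R$ we have $f(x)\ge E_{\rm root}\ge0$. For $\|x\|\ge R$ we have $f(x)\ge\frac12\|x\|^2-k^{O(1)}(1+\|x\|)\ge1$. Also $f(0)=\phi_0(1)\lesssim\log k$.

At the point $\sum_v\sqrt{m_v}(\mathbf a_v+\mathbf b_v)$, whose norm is below $R$, all terminals equal $1$. There $\Gamma=0$ and $f=\sum_v\mu_vm_v=1/200$.

Finally, $\zeta_m$ is the end of the root path, which has $2\ell_0$ edges. If $\zeta_m\le1/2$, Jensen's inequality gives
$$E_{\rm root}\ge2\ell_0\,\phi_0\Big(\frac1{4\ell_0}\Big)\ge\frac1{64}>\frac1{200}+\frac1{100}.$$
This proves part 2. ∎

### A.6 Proof of Theorem 4.2

Replacing $f(x)$ by $s^2f(x/s)$ preserves $D$ and $\kappa$, and multiplies the variance and all gaps by $s^2$. We may thus assume $\epsilon=1/100$. Take the instance (3) with $k=\kappa/(C\log^3\kappa)$. On any unused coordinates, add $x_i^2/2$ and set $D_i=1$. By Proposition 4.1, the function meets the requirements of Assumption 3.1. It remains to construct the oracle and to defeat algorithms that make
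$$T=\Big\lfloor\frac{\sigma^2k^c}{C\log^4k}\Big\rfloor\ge1$$
calls. This covers the stated budget because $4+3c<6$.

**The oracle.** Let $\mathbf v_i$ be the unit vector belonging to terminal $\zeta_i$, and let $\theta=k^{-C}$. For $\|x\|\le2R$, let $\pi(x)$ be the largest $i$ with $|\zeta_i(x)|>\theta$. Put $\pi(x)=0$ if there is no such index or if $\|x\|>2R$. Let $\hat\zeta$ be $\zeta(x)$ with all entries after $\pi=\pi(x)$ set to zero, and define
$$\hat g=(I+\mu)x+\psi(\hat\zeta)\nabla h(x)+h(x)\sum_i\partial_i\psi(\hat\zeta)\nabla\zeta_i .$$
The bounds on the derivatives of $\psi$ give $\|\nabla f(x)-\hat g\|_*^2\le\theta^2k^{O(1)}\le1/k$.

Consider how a vector $\mathbf v_i$ with $i>\pi$ can enter $\hat g$. Derivatives taken through $\varrho_v$ vanish at a zero terminal. An edge with two zero ends contributes nothing. So only edges with one end at index at most $\pi$ and the other beyond $\pi$ matter. (The constant terminal has index $0$.)

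Links join consecutive indices, so the only such link is $(\pi,\pi+1)$. At each level $j$, at most one node $v$ has such a rung. Let $\mathbf r_j$ be the total contribution of this rung to $\hat g$, with $\mathbf r_j=0$ if there is none. It has the form
$$\mathbf r_j=s_j\,\frac{\mathbf a_v-\mathbf b_v}{\sqrt{M_{j+1}}},\qquad|s_j|\lesssim M_j\log k .$$
Indeed, the rung lies on its parent's path, which has weight $M_j$, and $0\le\Theta'\le1$. The rung of a leaf also lies on its own path, which has weight $M_J\asymp M_{J-1}$. Since $\mathbf r_j$ is supported on stiff coordinates, (1) gives
$$\|\mathbf r_j\|_*^2\lesssim\frac{M_j^2\log^2k}{M_{j+1}}\asymp\frac{K_j\log^2k}{k^c}.$$

Put $g_0=\hat g-\sum_j\mathbf r_j$. The oracle draws independent Bernoulli variables $\xi_0,\dots,\xi_{J-1},\xi_*$ with means
$$\tau_j=\min\Big\{1,\frac{K_j}{100JT}\Big\},\qquad\tau_*=\frac1{100T},$$
and returns
$$g(x)=g_0+\sum_j\frac{\xi_j}{\tau_j}\mathbf r_j+\frac{\xi_*}{\tau_*}\big(\nabla f(x)-\hat g\big).$$
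It is unbiased. Its variance in $\|\cdot\|_*$ is $O(J^2T\log^2k/k^c+T/k)$, which is at most $\sigma^2$ by the choice of $T$.

**The progress of an algorithm.** Let $K=K_{J-1}$ be the number of leaves. For $0\le L<K$, let $\iota(L)$ be the index of the terminal $a_v$ of leaf number $L+1$, so that $\iota(L)<m$. If $\pi(x)\le\iota(L)$, then two facts hold.

- The vector $g_0$ is a function of $x$ and $\mathbf v_1,\dots,\mathbf v_{\iota(L)}$, because the edge $(\iota(L),\iota(L)+1)$ is a rung.
- The node involved in $\mathbf r_j$ is entered no later than leaf $L+1$, and it has $K/K_j$ leaves. So $\mathbf r_j$ is a function of $x$ and the vectors up to index $\iota(L+K/K_j)$, whenever $L+K/K_j<K$.

Let $\xi_{j,t}$ be the coins of call $t$, and define
$$L_0=0,\qquad L_t=L_{t-1}+\sum_j\xi_{j,t}K/K_j.$$
Then $\mathbb EL_T\le K/100$. With probability at least $0.98$, we have $L_T<K$ and $\xi_*=0$ in all calls. Condition on such coins and on the algorithm's random seed, both of which are independent of the vectors $\mathbf v_i$.

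Consider a modified run in which call $t$ computes $\pi$ using only the indices up to $\iota(L_{t-1})$. Let $x^{(t)}$ be its queries and $x^{(T+1)}$ its output. By the two facts above and induction, $x^{(t)}$ is a function of $\mathbf v_1,\dots,\mathbf v_{\iota(L_{t-1})}$.

Fix $i>\iota(L_{t-1})$. Condition on these vectors, and also on $\mathbf a_v$ if $\mathbf v_i=\mathbf b_v$. Then $\langle\mathbf v_i,x^{(t)}\rangle$ is a Rademacher sum with variance at most $\|x^{(t)}\|^2/n$. Since $m_v\ge1$, Hoeffding's inequality gives
$$\Pr\big[\|x^{(t)}\|\le2R\text{ and }|\zeta_i(x^{(t)})|>\theta\big]\le2\exp\Big(-\frac{n\theta^2}{8R^2}\Big).$$

Take $n=\lceil k^C\log(2T)\rceil$. The dimension $mn$ is then within the stated bound, and with probability at least $0.99$ none of these events occurs. In that case the modified and true runs coincide, and the output satisfies either $\|x\|>2R$ or $\zeta_m(x)\le\theta$. By Proposition 4.1, its gap exceeds $\epsilon$.

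The algorithm thus fails with probability at least $0.97$ on the random instance, and hence with at least that probability on some fixed instance. ∎
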